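# Thompson Sampling for Linear-Quadratic Control with Arbitrary Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frequentist regret of Thompson sampling (TS) in linear quadratic (LQ) control when the noise is only known to be a sub-Gaussian martingale difference sequence. Its conditional covariance may be singular, unknown, and chosen at each step in response to the learner, so it need not excite the system. We prove that TS has regret $\widetilde O(\sqrt T)$ for stabilizable systems of any dimension, with no initial stabilizing controller and no injected noise. Against the optimal controller driven by the same noise $\epsilon_t$, the regret is $\widetilde O\big(1+(\sum_t\|A_*\epsilon_t\|^2)^{1/2}\big)$, where $A_*$ is the state matrix. Frequent sampling is essential: in the same setting, the usual lazy versions of both TS and optimism can suffer linear regret.

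## 1 Introduction

A learner that controls an unknown system pays for the data it learns from. LQ control is the basic continuous model of this exploration-exploitation trade-off. Abbasi-Yadkori and Szepesvári [1] obtained $\widetilde O(\sqrt T)$ regret with the optimistic algorithm OFU-LQ. TS replaces the search for an optimistic model by a random draw. Its first frequentist guarantee is due to Abeille and Lazaric [3], who proved $\widetilde O(T^{2/3})$ regret for scalar systems. They later reached $\widetilde O(\sqrt T)$, still for scalar systems, by sampling at every step [4]. Faradonbeh et al. [7] gave asymptotic square-root rates for randomized controllers. Kargin et al. [10] proved a finite-time $\widetilde O(\sqrt T)$ bound in any dimension, for isotropic Gaussian noise and with an initial phase of injected input noise.

All these results assume that the noise excites every direction of the state space. This fails when the state contains delayed copies of a signal, when disturbances act on velocities but not on positions, or when they are intermittent.

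In this paper we remove every condition on the noise covariance. We show that **1)** TS keeps an $\widetilde O(\sqrt T)$ regret in any dimension, **2)** its regret adapts to the energy of the noise that actually propagates through the system, and **3)** lazy updates, which [1] and [3] use to limit the cost of switching policies, can make the regret linear. The proof does not use optimism. It bounds the error of each control by the information that TS is about to collect. Our constants are not explicit, and we claim no improvement in the dependence on the dimension.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\|Y\|_V=\|V^{1/2}Y\|$.

**The control problem.** The state $x_t\in\mathbb R^n$, the control $u_t\in\mathbb R^d$ and the cost $c_t$ satisfy
$$x_{t+1}=A_*x_t+B_*u_t+\epsilon_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,\qquad x_0=0. \tag{1}$$
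The matrices $Q,R\succ0$ are known and $\theta_*^\top=(A_*,B_*)$ is unknown.

**Assumption 1.** There are $\sigma$-fields $\mathcal F_0^x\subset\mathcal F_0\subset\mathcal F_1^x\subset\cdots$ such that $x_t$ is $\mathcal F_t^x$-measurable, and the learner's random draws at step $t$ are $\mathcal F_t$-measurable and independent of $\mathcal F^x_t$. For a known $\sigma>0$ and all $y\in\mathbb R^n$,
$$\mathbb E[\exp(y^\top\epsilon_{t+1})\mid\mathcal F_t]\le\exp(\sigma^2\|y\|^2/2).$$

Nothing else is assumed about $\Sigma_t=\mathbb E[\epsilon_{t+1}\epsilon_{t+1}^\top\mid\mathcal F_t]$. The analysis in [3] uses sub-Gaussian noise together with $\Sigma_t=I$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t^x]$.

For a stabilizable $\theta^\top=(A,B)$, the Riccati equations
$$RK+B^\top PL=0,\qquad P=Q+K^\top RK+L^\top PL,\qquad\text{where } L=A+BK, \tag{2}$$
have a unique solution $(P(\theta),K(\theta))$ with $P\succ0$, and $K(\theta)$ is the optimal gain [11]. Set $H=\binom IK$ and $G=R+B^\top PB$, so that $L=\theta^\top H$. A star marks a quantity evaluated at $\theta_*$.

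**Assumption 2.** For known $D$ and $S$, the parameter $\theta_*$ lies in $\mathcal S=\{\theta\text{ stabilizable}:\operatorname{Tr}P(\theta)\le D,\ \|\theta\|\le S\}$.

This is the class used in [3]. Let $\mathcal S^+$ be the same set with bounds $2D$ and $2S$. Throughout, $C$ and $c$ denote positive constants that depend only on $n,d,Q,R,D,S,\sigma$ and on the parameters $\tau,\varrho$ of Sect. 3. By (2), on $\mathcal S^+$,
$$\|K\|\le C,\qquad \|Lx\|_P\le\rho\|x\|_P,\qquad\|L^j\|_2\le\kappa\rho^j, \tag{3}$$
with $\kappa^2=2D/\lambda_{\min}(Q)$ and $\rho^2=1-\kappa^{-2}$. The next two results are proved in App. A.

**Proposition 1.** *(i) Every seminorm $|\cdot|$ on $\mathbb R^n$ satisfies $\sum_{j\ge0}|L_*^jx|\le C\sum_{j<n}|L_*^jx|$.*

*(ii) There is a constant $r_0\in(0,1]$ such that $\mathcal S^+$ contains the ball of radius $r_0$ around $\theta_*$. Moreover, $(P,K)$ extends to a holomorphic solution of (2) on the complex ball of radius $2r_0$, along which the Jacobian of (2) in $(P,K)$ is invertible.*

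The impulse response of the closed loop is $Z_0=\binom0{I_d}$ and $Z_j=HL^{j-1}B$ for $j\ge1$. For $q\in\mathbb R^d$, $x\in\mathbb R^n$ and $U\succ0$, define
$$\Phi(q,x)=\sum_{j\ge0}Z_j^*q\,(L_*^{j+1}x)^\top,\qquad s(x,U)^2=\sum_{j<n}\|H_*L_*^jx\|^2_{U^{-1}}+\sum_{k=1}^d\|\Phi(e_k,x)\|_{U^{-1}}^2 .$$

**Lemma 1.** *The gradient of $\theta\mapsto q^\top G_*K(\theta)x$ at $\theta_*$ is*
$$-\Phi(q,x)P_*-\sum_{j\ge0}H_*L_*^jx\,(P_*L_*^jB_*q)^\top. \tag{4}$$
*Moreover, $s(L_*x,U)\le Cs(x,U)$, and every $\theta\in\mathcal S^+$ satisfies*
$$\|(K(\theta)-K_*)x\|\le C\,\|\theta-\theta_*\|_U\;s(x,U). \tag{5}$$

Inequality (5) uses only the terms that appear in the gradient (4). Yet it has no second-order remainder, and it holds far from $\theta_*$.

**The learning problem.** Let $c_t^*$ be the cost of the controller $u=K_*x$ driven by the same noise sequence. We consider
$$R^\circ(T)=\sum_{t<T}(c_t-c_t^*),\qquad R(T)=\sum_{t<T}\big(c_t-\operatorname{Tr}(P_*\Sigma_t)\big).$$
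The first is the regret of [7]. The second is the regret of [1, 3] when $\Sigma_t=I$.

Fix $\delta\in(0,1)$ and put $\iota=\log(16T/\delta)$. With $z_t=\binom{x_t}{u_t}$, the regularized least-squares quantities are
$$V_t=I+\sum_{k<t}z_kz_k^\top,\qquad\widehat\theta_t=V_t^{-1}\sum_{k<t}z_kx_{k+1}^\top,\qquad\beta_t=\sigma\sqrt{n(\log\det V_t+2\log n+2\iota)}+S .$$

**Proposition 2** (Thm. 1 of [2], applied to each column)**.** *With probability at least $1-e^{-\iota}$, we have $\|\widehat\theta_t-\theta_*\|_{V_t}\le\beta_t$ for all $t$.*

## 3 Thompson Sampling with Frequent Updates

> **Input:** $T$, $\delta$, and an integer $\tau\ge1$. For $t=0,1,\dots$:
>
> 1. Call step $t$ *fresh* if $\tau$ divides $t$, or if $\|x_k\|\le\iota$ for some $k\ge0$ with $t-n\le k\le t$.
> 2. If $t$ is fresh, draw $\widetilde\theta_t=\widehat\theta_t+\beta_tV_t^{-1/2}\eta$, where $\eta\in\mathbb R^{(n+d)\times n}$ has independent $\mathcal N(0,1)$ entries. Repeat until $\widetilde\theta_t\in\mathcal S^+$.
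> 3. If $t$ is not fresh, keep $\widetilde\theta_t=\widetilde\theta_{t-1}$.
> 4. Play $u_t=K(\widetilde\theta_t)x_t$.

For $\tau=1$ every step is fresh. This is the algorithm of [3] with episodes of length one, as in [4], up to the constants in $\beta_t$ and the larger rejection set.

For $\tau>1$ a sample is held only while the state is large. As in [10], the purpose is to avoid switching too quickly among stable matrices that are not contractions. The relevant condition is
$$\sup_{\theta\in\mathcal S^+}\|L(\theta)^\tau\|_2\le\varrho<1. \tag{6}$$
By (3), the learner can always ensure (6) by taking $\tau=\lceil\log(2\kappa)/\log(1/\rho)\rceil$. For $n=1$ it holds with $\tau=1$.

## 4 Theoretical analysis

**Theorem 1.** *Let $n,d\ge1$ and let Asm. 1 and 2 hold. Put $N_T=\sum_{t=1}^T\|A_*\epsilon_t\|^2$. With probability at least $1-\delta$,*
$$R^\circ(T)\le C\iota\sqrt{N_T}+\Upsilon\qquad\text{and}\qquad R(T)\le C\iota\sqrt T+\Upsilon,$$
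*in each of the following cases:*

*(a) $\tau$ satisfies (6), and $\Upsilon=C\iota^{10}$;*

*(b) $\tau=1$, whether or not (6) holds, and $\Upsilon=C\iota^{26}\delta^{-C}$.*

Up to logarithms, the rate matches the $\sqrt T$ lower bound for Gaussian noise [16]. It improves by itself on easier noise. In case (a), if only $m$ disturbances lie outside the kernel of $A_*$, at any times, then $R^\circ(T)=\widetilde O(1+\sqrt m)$.

### 4.1 Setting the Stage

**Conventions.** "W.h.p." means outside an event of probability at most $\delta/16$. We discard at most twelve such events, including that of Prop. 2, and work on what remains.

It is convenient for the bound of Prop. 2 to hold surely. Let $t_*$ be the first time it fails, or $T$ if that is earlier. From step $t_*$ on, we replace the process by an auxiliary one that has zero noise and centers its samples at $\theta_*$ instead of $\widehat\theta_t$. We run it through step $T+n$. The modified process satisfies Asm. 1, and on the event of Prop. 2 it has the same regrets and the same $N_T$. We analyze this process from now on.

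**Concentration events.** Let
$$\Delta_t=\widetilde\theta_t-\theta_*,\qquad U_t=\beta_t^{-2}V_t+r_0^{-2}I,\qquad\mathcal E_t=\{\Delta:\|\Delta\|_{U_t}\le1\}.$$

**Lemma 2** (App. C)**.** *At a fresh step, the density $p_t$ of $\Delta_t$ given $\mathcal F_t^x$ satisfies*
$$c\,\mathbf 1\{\Delta\in\mathcal E_t\}\le\operatorname{vol}(\mathcal E_t)\,p_t(\Delta)\le C\exp(-\|\Delta\|_{U_t}^2/4).$$

Hence $\mathbb E_t\exp(\|\Delta_t\|^2_{U_t}/8)\le C$ at fresh steps. Also, Asm. 1 gives $\mathbb E[\exp(c\|\epsilon_{t+1}\|^2)\mid\mathcal F_t]\le2$. By two union bounds, w.h.p.,
$$\|\epsilon_t\|\le C\sqrt\iota\ \text{ for all }t,\qquad\|\Delta_t\|_{U_t}\le C\sqrt\iota\ \text{ for all fresh }t. \tag{7}$$
In particular, $\|x_{t+1}\|\le C(\|x_t\|+\sqrt\iota)$. We may assume that $\iota$ exceeds a large constant. Otherwise $T\le C$, and (7) bounds the total cost by a constant.

**Regret decomposition.** The regret is governed by the *control errors* $v_t=u_t-K_*x_t$, as in [7, 16].

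**Lemma 3** (App. D)**.** *Each of the following holds w.h.p.:*
$$R^\circ(T)\le C\sum_{t<T}\|v_t\|^2+C\iota,\qquad R(T)\le R^\circ(T)+C\iota\sqrt T,\qquad N_T\le C(T+\iota).$$

### 4.2 Related Work and Challenges

**Optimism.** The proofs in [1, 3, 4, 10] compare $\operatorname{Tr}P(\widetilde\theta_t)$ with $\operatorname{Tr}P_*$. Here the relevant quantity would be $\operatorname{Tr}(P(\widetilde\theta_t)\Sigma_t)$, and $\Sigma_t$ may be chosen after $\widetilde\theta_t$. An analysis of TS without optimism was given for linear bandits in [5]. Our Lem. 5 is a frequentist, multi-step analogue of the information ratio of Russo and Van Roy [14].

**Injected noise.** Simchowitz and Foster [16] obtain the optimal dimension dependence for Gaussian noise, and sketch an extension to martingale noise. Simchowitz [15] obtains $\widetilde O(\sqrt T)$ regret under oblivious adversarial disturbances. Both start from a stabilizing controller and inject random inputs. Faster rates are known under identifiability conditions on the model class (see [18] and its references). Bounds that adapt to the noise are known for linear bandits [19].

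**Lazy updates.** In [3], long episodes reduce the cost of switching, and short episodes give more chances to be optimistic. Without excitation, long episodes can prevent learning altogether.

Call an algorithm *lazy* if it plays a fixed linear gain in each episode, and an episode begun at $t_0$ is replaced at the first $t$ with $\det V_t>2\det V_{t_0}$ or $t\ge t_0+\tau$. The gains may be chosen from the past by any randomized rule. This covers the algorithm of [3], and OFU-LQ with $\tau=\infty$.

**Theorem 2** (App. E)**.** *Let $n=6$, $d=1$, $Q=I$, $R=1$, $D=9$ and $S=\sigma=2$. For every $T$ and every lazy algorithm with $3\le\tau\le\infty$, there are $\theta_*\in\mathcal S$ and a noise process satisfying Asm. 1 such that, with probability at least $1/3$,*
$$R^\circ(T)\ge T/30-2\log_2(1+4T).$$

The noise in this theorem depends on the current gain, as Asm. 1 allows.

**Challenges.** Three difficulties remain for Thm. 1. **1)** Some directions may never be excited, so $\widetilde\theta_t$ need not converge and $K$ cannot be linearized. Lem. 1 takes the place of linearization. **2)** Closed-loop data can confirm a wrong model [12], so the randomness of the samples must do the exploring. **3)** The state must stay bounded although the system may never be identified.

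### 4.3 Bounding the Control Error

Put $s_t=s(x_t,U_t)$. By (5) and Lem. 2, at a fresh step,
$$\mathbb E_t\|v_t\|^2\le Cs_t^2,\qquad\mathbb E_t\|v_t\|^4\le Cs_t^4. \tag{8}$$

**Anti-concentration.** The gain is an algebraic function of bounded degree. As a result, a linear functional of it cannot be small on most of $\theta_*+\mathcal E_t$ unless its value and slope at the center are small too.

**Lemma 4** (App. C)**.** *Let $t$ be fresh, let $\phi\in\mathbb R^{n+d}$ be $\mathcal F_t^x$-measurable, and let $f(\theta)=\phi^\top H(\theta)x_t$. Then*
$$\mathbb E_tf(\widetilde\theta_t)^2\ge c\big(f(\theta_*)^2+\|\nabla f(\theta_*)\|^2_{U_t^{-1}}\big).$$

Let $\Lambda\succeq0$ be $\mathcal F_t^x$-measurable, and apply the lemma to the rows of $\Lambda^{1/2}$. Since $z_t=H_*x_t+Z_0v_t$, every fresh step satisfies
$$\|H_*x_t\|_\Lambda^2+\mathbb E_t\|Z_0v_t\|_\Lambda^2\le C\,\mathbb E_t\|z_t\|^2_\Lambda. \tag{9}$$

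**From error to information.** Define
$$W_t=\sum_{j=0}^n\|z_{t+j}\|^2_{U_t^{-1}},\qquad\mathcal I_t=\mathbb E_tW_t .$$

**Lemma 5.** *If $\|x_t\|\le\iota$, or if $\tau=1$, then*
$$s_t^2\le C\big(\mathcal I_t+\|L_*x_t\|\sqrt{\mathcal I_t}\big)\qquad\text{and}\qquad s_t^4\le C\|x_t\|^2\,\mathcal I_t .$$

*Proof.* Steps $t,\dots,t+n$ are all fresh. Let $\Pi=H_*\theta_*^\top$, so that $H_*x_{k+1}=\Pi z_k+H_*\epsilon_{k+1}$. Take $t\le k<t+n$ and an $\mathcal F_t^x$-measurable $\Lambda\succeq0$. The noise is centered and (9) holds at step $k+1$, so
$$\mathbb E_t\|\Pi z_k\|_\Lambda^2\le\mathbb E_t\|H_*x_{k+1}\|_\Lambda^2\le C\,\mathbb E_t\|z_{k+1}\|_\Lambda^2 .$$
Iterating with $\Lambda=(\Pi^i)^\top U_t^{-1}\Pi^i$ gives $\mathbb E_t\|\Pi^jz_t\|^2_{U_t^{-1}}\le C\mathcal I_t$ for $j\le n$. Now $\Pi^jH_*=H_*L_*^j$ and $\Pi^jZ_0=Z_j^*$. One more use of (9), at step $t$, yields
$$a^2:=\sum_{j<n}\|H_*L_*^jx_t\|^2_{U_t^{-1}}\le C\mathcal I_t,\qquad\operatorname{Tr}\big(\Xi\,\mathbb E_t[v_tv_t^\top]\big)\le C\mathcal I_t, \tag{10}$$
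where $\Xi=\sum_{j=0}^n(Z_j^*)^\top U_t^{-1}Z_j^*$. Since $U_t\succeq I$, we also have $\Xi\preceq CI$ and $a\le C\|x_t\|$.

Define the $d\times d$ matrix $\Psi\succeq0$ by $q^\top\Psi q=\|\Phi(q,x_t)\|^2_{U_t^{-1}}$, so that $s_t^2=a^2+\operatorname{Tr}\Psi$. We bound $\Psi$ in two ways.

First, $\|\Phi(q,x_t)\|_{U_t^{-1}}\le\kappa\|L_*x_t\|\sum_j\|Z_j^*q\|_{U_t^{-1}}$. By Prop. 1(i),
$$\Psi\preceq C\|L_*x_t\|^2\,\Xi .$$

Second, apply Lem. 4 to $f(\theta)=q^\top G_*(K(\theta)-K_*)x_t$, whose gradient is (4). By Prop. 1(i), the sum in (4) has $U_t^{-1}$-norm at most $Ca\|q\|$. Since $P_*\succeq Q$,
$$\Psi\preceq C\big(G_*\,\mathbb E_t[v_tv_t^\top]\,G_*+a^2I\big).$$

Use the first bound on one factor $\Psi$ below and the second on the other. With (10), this gives
$$c\,(\operatorname{Tr}\Psi)^2\le\|G_*^{-1/2}\Psi G_*^{-1/2}\|^2=\operatorname{Tr}(\Psi\,G_*^{-1}\Psi G_*^{-1})\le C\|L_*x_t\|^2\mathcal I_t .$$
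Both claims follow, the second because $a^4\le C\|x_t\|^2\mathcal I_t$. ∎

### 4.4 Final bound

**Bounding the state.** We first need a crude bound valid at all times.

**Lemma 6** (App. D)**.** *W.h.p., $\max_{t\le T+n}\|x_t\|\le M$, where $M=C\iota^2$ in case (a) and $M=C\iota^4\delta^{-C}$ in case (b).*

In both cases $\log M\le C\iota$. Hence, at all times,
$$\log\det V_t\le C\iota,\qquad c\iota\le\beta_t^2\le C\iota. \tag{11}$$

**Bounding the information.** The usual determinant argument then limits the total information.

**Lemma 7** (App. D)**.** *For each deterministic $r\ge\sqrt\iota$, w.h.p., $\sum_{t<T}\mathcal I_t\,\mathbf 1\{\|x_t\|\le r\}\le Cr^2\iota$.*

**Bounding the number of large states.** Let $X=\iota$ in case (a) and $X=M$ in case (b). Then Lem. 5 applies whenever $\|x_t\|\le X$.

**Lemma 8** (App. D)**.** *There is a level $r=C\sqrt\iota$, with $\sqrt\iota\le r\le X$, such that w.h.p. at most $CX^4\iota^2$ steps $t<T$ have $\|x_t\|>r$.*

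**Proof of Theorem 1.** Let $\mathcal V=\sum_{t<T}\|v_t\|^2$ and $\mathcal C=\{t<T:\|x_t\|\le r\}$. By Lem. 6 and 8, the steps outside $\mathcal C$ contribute at most $CM^2X^4\iota^2$ to $\mathcal V$. This has the form $\Upsilon$ in both cases.

On $\mathcal C$ we have $\|v_t\|^2\le C\iota$. Apply in turn Prop. 4 of App. B, (8), Lem. 5, the Cauchy-Schwarz inequality and Lem. 7. W.h.p.,
$$\sum_{t\in\mathcal C}\|v_t\|^2\le C\sum_{t\in\mathcal C}s_t^2+C\iota^2\le C\iota^2+C\iota\Big(\sum_{t<T}\|L_*x_t\|^2\Big)^{1/2}.$$
Next,
$$L_*x_t=\sum_{k<t}L_*^{t-1-k}(L_*\epsilon_{k+1}+L_*B_*v_k),\qquad L_*=(I-B_*G_*^{-1}B_*^\top P_*)A_* .$$
By (3) and Young's convolution inequality, $\sum_{t<T}\|L_*x_t\|^2\le C(N_T+\mathcal V)$. Therefore
$$\mathcal V\le C\iota\sqrt{N_T}+C\iota\sqrt{\mathcal V}+C\Upsilon,$$
which implies $\mathcal V\le C\iota\sqrt{N_T}+C\Upsilon$. Lem. 3 completes the proof. ∎

## 5 Discussion

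TS needs no help from the noise, provided that it samples often enough. Any uncertainty that affects the current control also makes that control random, and the resulting trajectory reduces the uncertainty. Three questions remain open.

**1)** The constant in Lem. 4 comes from a compactness argument and may grow very fast with $n$ and $d$. For isotropic Gaussian noise, the bounds in [10, 16] are explicit in the dimension, and ours does not supersede them in that respect.

**2)** We do not know whether the factor $\delta^{-C}$ in case (b) is necessary.

**3)** Lazy algorithms with episodes of length two are covered by neither theorem.

## A Control theory

### A.1 Proof of Prop. 1

(i) Let $\chi$ be the characteristic polynomial of $L_*$, and let $\rho_1=(1+\rho)/2$. The remainder of $y^j$ modulo $\chi(y)$ is
$$\frac1{2\pi i}\oint_{|w|=\rho_1}\frac{w^j}{\chi(w)}\,\frac{\chi(w)-\chi(y)}{w-y}\,dw .$$
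On this circle $|\chi(w)|\ge(\rho_1-\rho)^n$. By Cayley-Hamilton, $L_*^j$ is therefore a combination of $I,\dots,L_*^{n-1}$ with coefficients of size at most $C\rho_1^j$. Summing over $j$ gives the claim.

(ii) View (2) as a polynomial system in $K$ and a symmetric $P$, with transposes left unconjugated. At $\theta_*$, its Jacobian is
$$(\dot P,\dot K)\mapsto\big(G_*\dot K+B_*^\top\dot PL_*,\ L_*^\top\dot PL_*-\dot P\big).$$
By (3), the inverse of this map has norm at most $C$. The second derivatives of the system are bounded near $(\theta_*,P_*,K_*)$. The implicit function theorem thus gives a holomorphic, $C$-Lipschitz solution with invertible Jacobian on a ball of constant radius.

For real $\theta$ this solution is real, by local uniqueness. If the radius is small enough, then $P\succ0$, so $L$ is stable by (2) and the solution is $(P(\theta),K(\theta))$. Shrinking the radius once more ensures $\operatorname{Tr}P\le2D$ and $\|\theta\|\le2S$. ∎

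### A.2 Proof of Lem. 1

Fix $\theta\in\mathcal S^+$ and put $\Delta=\theta-\theta_*$. Unstarred quantities refer to $\theta$.

**An exact identity.** Let $F=\binom{I_n}0$ and $\mathcal M=\operatorname{diag}(Q,R)+\theta P\theta^\top$. Equations (2) give $\mathcal MH=FP$. Since $H_*=H+Z_0(K_*-K)$, it follows that
$$H^\top\mathcal MH_*=P,\qquad Z_0^\top\mathcal MH_*=G(K_*-K).$$
At $\theta_*$, equations (2) give $\operatorname{diag}(Q,R)H_*=FP_*-\theta_*P_*L_*$. Hence
$$\mathcal MH_*=FP_*+\theta(P-P_*)L_*+\Gamma,\qquad\Gamma:=\Delta P_*L_*+\theta P\Delta^\top H_* .$$
Multiplying by $H^\top$ gives $P-P_*=L^\top(P-P_*)L_*+H^\top\Gamma$, and so $P-P_*=\sum_{j\ge0}(HL^j)^\top\Gamma L_*^j$. Multiplying instead by $Z_0^\top$, and substituting this series, gives
$$G(K_*-K)=\sum_{j\ge0}Z_j^\top\Delta P_*L_*^{j+1}+\sum_{j\ge0}Z_j^\top\theta P\Delta^\top H_*L_*^j. \tag{12}$$
Let $\theta\to\theta_*$. The coefficients are continuous, the series are geometrically dominated, and $\theta_*^\top Z_j^*=L_*^jB_*$. This proves (4).

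The bound on $s(L_*x,U)$ follows from $\Phi(q,L_*x)=\Phi(q,x)L_*^\top$ and Prop. 1(i).

**Exchanging the impulse responses.** Apply (12) to $x$. By Prop. 1(i), the second sum has norm at most
$$C\sum_{j<n}\|\Delta^\top H_*L_*^jx\|\le C\|\Delta\|_U\,s(x,U).$$
In the first sum we need to replace $Z_j$ by $Z_j^*$. We do so by computing with stable transfer functions, in the style of [17].

Consider the commutative algebra of power series $f(w)=\sum_jf_jw^j$ with $\|f\|_1=\sum_j|f_j|<\infty$. The seminorm $|f|_x=\|f(L_*)L_*x\|$ satisfies $|fg|_x\le\kappa\|f\|_1|g|_x$. For a matrix of series, let $|\cdot|_x$ be the sum over its entries. Call the matrix *bounded* if its entries have $\|\cdot\|_1\le C$.

The matrices $Z=\sum_jZ_jw^j$ and $Z^*=\sum_jZ_j^*w^j$ are bounded. The $i$-th row of $\Delta^\top\Phi(e_k,x)$ has norm $|(\Delta^\top Z^*)_{ik}|_x$, so
$$|\Delta^\top Z^*|_x\le C\|\Delta\|_U\,s(x,U).$$
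The $k$-th coordinate of $\sum_jZ_j^\top\Delta P_*L_*^{j+1}x$ equals $\sum_ie_i^\top P_*\,(\Delta^\top Z)_{ik}(L_*)\,L_*x$. It therefore suffices to prove
$$|\Delta^\top Z|_x\le C|\Delta^\top Z^*|_x. \tag{13}$$

Write $Y_1\equiv Y_2$ if $|Y_1-Y_2|_x\le C|\Delta^\top Z^*|_x$. Up to the value of $C$, this relation is preserved by sums and by multiplication with bounded matrices. Define the bounded $d\times d$ matrices
$$Y=(-K,\ I)\,Z^*,\qquad Y'=(-K_*,\ I)\,Z .$$
We have $HF^\top+Z_0(-K,\ I)=I$ and $F^\top Z^*=w\theta_*^\top Z^*$. Thus $Z^*=Z_0Y+wH\theta_*^\top Z^*$, that is,
$$(I-wH\theta^\top)Z^*=Z_0Y-wH\Delta^\top Z^* .$$
The inverse $(I-wH\theta^\top)^{-1}=I+\sum_{j\ge1}w^jHL^{j-1}\theta^\top$ is bounded and maps $Z_0$ to $Z$. Hence $Z^*\equiv ZY$. We draw two consequences.

- Multiplying on the left by $\Delta^\top$ and on the right by the adjugate of $Y$ gives $(\det Y)\Delta^\top Z\equiv0$.
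- Multiplying on the left by $(-K_*,\ I)$ gives $I\equiv Y'Y$. By multilinearity of the determinant, $1\equiv\det Y'\det Y$.

Together they give
$$\Delta^\top Z=(1-\det Y'\det Y)\,\Delta^\top Z+\det Y'\,(\det Y)\,\Delta^\top Z\equiv0 .$$
This is (13). Since $G\succeq R$, inequality (5) follows. ∎

## B Material

Let $\omega_t=\sum_{j=0}^n\|z_{t+j}\|^2_{V_t^{-1}}$, so that $W_t\le\beta_t^2\omega_t$. The next result adapts the determinant arguments of [1, 2].

**Proposition 3.** *(i) For $\nu\le T$, $\sum_{t<\nu}\min(1,\omega_t)\le2(n+1)\log\det V_{\nu+n}$.*

*(ii) Let $b\ge1$. Consider $m$ disjoint time intervals with left endpoints $t_i$. Suppose that the $i$-th contains a step $k$ with $\|z_k\|\le Cb$ and $\|z_k\|^2_{V_{t_i}^{-1}}\ge c\sqrt b$. Then $m$ is at most a constant that does not depend on $b$.*

*Proof.* (i) Use $\det V_{t+n+1}\ge(1+\omega_t)\det V_t$ and $\min(1,\omega)\le2\log(1+\omega)$, then telescope.

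(ii) Starting from $I$, add the $m$ chosen matrices $z_kz_k^\top$ in time order. Before the $i$-th addition the sum is at most $V_{t_i}$, so each addition multiplies the determinant by at least $1+c\sqrt b$. Hence
$$(1+c\sqrt b)^m\le(1+C^2mb^2)^{n+d}\le(C'm)^{n+d}(1+c\sqrt b)^{4(n+d)} .$$
For $m\ge4(n+d)$ this implies $(1+c)^{m-4(n+d)}\le(C'm)^{n+d}$, which bounds $m$. ∎

**Proposition 4.** *Let $b$ be deterministic, and let $Y_t\in[0,b]$ be $\mathcal F^x_{t+n+1}$-measurable for $t<T$. Each of the following holds w.h.p.:*
$$\sum_t\mathbb E_tY_t\le2\sum_tY_t+Cb\log(2/\delta),\qquad\sum_tY_t\le2\sum_t\mathbb E_tY_t+Cb\log(2/\delta).$$

*Proof.* Scale to $b=1$. By convexity, $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$ and $\mathbb E_te^{Y_t}\le e^{2\mathbb E_tY_t}$. Along each residue class modulo $n+1$, these inequalities define exponential supermartingales. Apply Markov's inequality and a union bound over the classes. ∎

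**Truncation.** The gains are bounded and $U_t\succeq I$, so $W_t\le C(\|x_t\|^2+\sum_{j=1}^n\|\epsilon_{t+j}\|^2)$. Let $y\ge\max(\|x_t\|^2,\iota)$ be $\mathcal F_t^x$-measurable. For a large constant $C'$, the exponential moment of $\|\epsilon\|^2$ gives $\mathbb E_t(W_t-C'y)_+\le e^{-\iota}$. Therefore
$$\mathcal I_t\le C\,\mathbb E_t\min(W_t,y)+1/T. \tag{14}$$

We also use two classical theorems.

**Bézout's inequality** [8, §12.3]. A system of $k$ polynomial equations in $\mathbb C^k$ has at most as many isolated solutions as the product of its degrees.

**Cartwright's theorem** [6], [9, Ch. 2]. Let $g(\zeta)=\sum_ja_j\zeta^j$ be holomorphic in $|\zeta|<1$ and take no value more than $p$ times. Then $|g(\zeta)|\le A(p)\max_{0\le j\le p}|a_j|\,(1-|\zeta|)^{-2p}$, where $A(p)$ depends only on $p$.

## C Proofs of Lem. 2 and Lem. 4

**Proof of Lem. 2.** Let $\bar\theta$ be the center of the sampler, so that $\|\bar\theta-\theta_*\|_{V_t}\le\beta_t$. The density $p_t$ is proportional to
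$$g(\Delta)=\exp\big(-\|\theta_*+\Delta-\bar\theta\|_{V_t}^2/(2\beta_t^2)\big)\,\mathbf 1\{\theta_*+\Delta\in\mathcal S^+\}.$$
On $\mathcal E_t$ we have $\|\Delta\|\le r_0$ and $\|\Delta\|_{V_t}\le\beta_t$, so $g\ge e^{-2}$.

On the support of $g$ we have $\|\Delta\|\le3S$ and $\|\theta_*+\Delta-\bar\theta\|^2_{V_t}\ge\|\Delta\|^2_{V_t}/2-\beta_t^2$. Hence $g\le C\exp(-\|\Delta\|_{U_t}^2/4)$.

Integrating the two bounds gives $c\operatorname{vol}(\mathcal E_t)\le\int g\le C\operatorname{vol}(\mathcal E_t)$, and the lemma follows. ∎

**Proof of Lem. 4.** Controlling an algebraic function through its valence is an idea from the theory of Bernstein inequalities [13].

Let $m=n(n+d)$, and let $\xi$ be uniform on the unit sphere of $\mathbb R^{(n+d)\times n}$. Put $g_\xi(\zeta)=f(\theta_*+\zeta U_t^{-1/2}\xi)$. Since $\|U_t^{-1/2}\xi\|\le r_0$, this function is holomorphic in $|\zeta|<2$. By Lem. 2 and polar coordinates,
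$$\mathbb E_tf(\widetilde\theta_t)^2\ge c\,\mathbb E_\xi\int_0^1g_\xi(\zeta)^2\zeta^{m-1}d\zeta. \tag{15}$$

*Valence.* Suppose that $g_\xi$ is not constant, and fix $y\in\mathbb C$. Consider (2) at $\theta_*+\zeta U_t^{-1/2}\xi$, together with the linear equation $\phi^\top\binom IKx_t=y$. This is a square polynomial system in $(\zeta,P,K)$, with $P$ symmetric. The part coming from (2) has at most $m$ equations, each of degree at most five.

Each root of $g_\xi-y$ in $|\zeta|<2$ gives an isolated solution. Indeed, by Prop. 1(ii), nearby solutions of (2) lie on the holomorphic branch, and the roots of $g_\xi-y$ are isolated. By Bézout's inequality, $g_\xi$ takes no value more than $p=5^m$ times.

*Compactness.* Let $g$ be holomorphic in $|\zeta|<2$, and either constant or of valence at most $p$. We claim that
$$\int_0^1|g(\zeta)|^2\zeta^{m-1}d\zeta\ge c\max_{|\zeta|\le1}|g(\zeta)|^2, \tag{16}$$
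with $c$ depending only on $m$. Normalize the maximum to one. The Taylor coefficients of $g$ are then at most one in modulus. Cartwright's theorem, applied to $g(2\zeta)$, bounds $g$ uniformly on $|\zeta|\le3/2$.

If (16) failed along a sequence of such functions, Montel's theorem would give a locally uniform limit on $|\zeta|<3/2$. This limit would vanish on $[0,1]$ and have maximum modulus one on the unit disc, which is impossible.

By Cauchy's estimate, the maximum in (16) is at least $(|g(0)|^2+|g'(0)|^2)/2$. Finally, $g_\xi(0)=f(\theta_*)$ and $\mathbb E_\xi\, g_\xi'(0)^2=\|\nabla f(\theta_*)\|^2_{U_t^{-1}}/m$. Substituting into (15) proves the lemma. ∎

## D Regret proofs

**Proof of Lem. 3.** Let $m_t=\theta_*^\top z_t$. By (2), $c_t+\|m_t\|_{P_*}^2=\|x_t\|_{P_*}^2+\|v_t\|_{G_*}^2$. Summing,
$$\sum_{t<T}c_t=\sum_{t<T}\big(\|v_t\|^2_{G_*}+2\epsilon_{t+1}^\top P_*m_t+\|\epsilon_{t+1}\|_{P_*}^2\big)-\|x_T\|_{P_*}^2. \tag{17}$$
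The same identity holds for the optimal controller, with $v_t=0$ and its own $x_t^*,m_t^*$. These have norm at most $C\sqrt\iota$ on (7).

For $\mathcal F_t$-measurable vectors $y_t$, Asm. 1 and Markov's inequality give, w.h.p.,
$$\sum_ty_t^\top\epsilon_{t+1}\le\frac{\sigma^2}2\sum_t\|y_t\|^2+2\iota. \tag{18}$$
Take $y_t=2P_*(m_t-m_t^*)=2P_*\sum_{k\le t}L_*^{t-k}B_*v_k$. Then $\sum_t\|y_t\|^2\le C\sum_t\|v_t\|^2$. Subtracting the two versions of (17) proves the first claim.

For the second claim, (17) for the optimal controller gives
$$R(T)-R^\circ(T)\le\sum_t2\epsilon_{t+1}^\top P_*m_t^*+\sum_t\big(\|\epsilon_{t+1}\|_{P_*}^2-\operatorname{Tr}(P_*\Sigma_t)\big).$$
The first sum is at most $C\iota\sqrt T$, by (18) with $y_t=2P_*m_t^*/\sqrt T$. The terms of the second sum are centered and conditionally sub-exponential, so their conditional moment generating functions are at most $e^{C\mu^2}$ for $|\mu|\le c$. Chernoff's bound with $\mu=c/\sqrt T$ gives $C\iota\sqrt T$ again.

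The third claim follows from $\mathbb E\exp(c\sum_{t\le T}\|\epsilon_t\|^2)\le2^T$. ∎

**Proof of Lem. 6, case (a).** As in [1], the idea is that large prediction errors occur only a bounded number of times.

Work on (7), and let $b=\max(1,\max_{t\le T+n}\|x_t\|)$. Then $\beta_t^2\le C(\iota+\log b)$. Divide time into blocks $[k\tau,(k+1)\tau)$. Every sample used in a block is drawn within it. So, for $t$ in block $k$,
$$\|\Delta_t^\top z_t\|\le\gamma\|z_t\|_{V_{k\tau}^{-1}},\qquad\gamma^2:=C\iota(\iota+\log b). \tag{19}$$
We have $x_{t+1}=L(\widetilde\theta_t)x_t-\Delta_t^\top z_t+\epsilon_{t+1}$. If only the first step of block $k$ is fresh, (6) gives
$$\|x_{(k+1)\tau}\|\le\varrho\|x_{k\tau}\|+C\Big(\sqrt\iota+\max_{t\text{ in block }k}\|\Delta_t^\top z_t\|\Big). \tag{20}$$
If another step is fresh, then a state at most $n+\tau$ steps before $(k+1)\tau$ has norm at most $\iota$. In that case $\|x_{(k+1)\tau}\|\le C\iota$.

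By Prop. 3(ii), at most $C$ blocks contain a step with $\|z_t\|^2_{V_{k\tau}^{-1}}>b$. Each of them satisfies $\|x_{(k+1)\tau}\|\le C(\|x_{k\tau}\|+\sqrt\iota)$. Every other block satisfies
$$\|x_{(k+1)\tau}\|\le\varrho\|x_{k\tau}\|+C(\iota+\gamma\sqrt b).$$
It follows that $b\le C(\iota+\gamma\sqrt b)$. Hence $b\le C\iota(\iota+\log b)$, and so $b\le C\iota^2$.

**Case (b).** Fix a deterministic $b\ge\iota^4$. No constant below depends on $b$. Let $\nu$ be the first $t$ with $\|x_t\|>b$, or $T$ if that is earlier. Define
$$\mathcal T=\{t<\nu:\|x_t\|^2\ge b\},\qquad Y_t=\mathbf 1\{t\in\mathcal T\}\min(1,W_t/\|x_t\|^2).$$
The event $\{t\in\mathcal T\}$ belongs to $\mathcal F_t^x$.

On (7), $\|z_k\|\le Cb$ for $k<\nu+n$. Thus $\log\det V_{\nu+n}$ and $\beta_\nu^2$ are at most $C(\iota+\log b)$. By Prop. 3(ii), applied to each residue class modulo $n+1$, at most $C$ steps $t<\nu$ have $\omega_t>\sqrt b$. The other steps satisfy $W_t\le\beta_t^2\sqrt b\min(1,\omega_t)$. By Prop. 3(i),
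$$\sum_tY_t\le C+C(\iota+\log b)^2/\sqrt b\le C .$$

Call $t\in\mathcal T$ *dangerous* if $\|v_t\|>\alpha\|x_t\|$, where $\alpha$ is a small constant. By Markov's inequality, (8), Lem. 5 and (14), the conditional probability that $t\in\mathcal T$ is dangerous is at most
$$Cs_t^4/\|x_t\|^4\le C\mathcal I_t/\|x_t\|^2\le C\,\mathbb E_tY_t+C/T .$$
By both parts of Prop. 4, w.h.p. there are at most $C\log(2/\delta)$ dangerous steps.

A dangerous step multiplies $\|x_t\|_{P_*}$ by at most $C$. Any other step in $\mathcal T$ satisfies
$$\|x_{t+1}\|_{P_*}\le\rho\|x_t\|_{P_*}+C\alpha\|x_t\|+C\sqrt\iota\le\|x_t\|_{P_*},$$
because $\alpha$ is small, $\|x_t\|\ge\iota^2$ and $\iota$ is large.

Start from the last step before $\nu$ that is not in $\mathcal T$, which exists since $x_0=0$. We obtain $\|x_\nu\|\le\sqrt b\,(2/\delta)^{C_1}$ for a constant $C_1$. With $b=\iota^4(2/\delta)^{2C_1}$, this is at most $b$. So the level $b$ is not exceeded up to time $T$, and the remaining $n$ steps cost a constant factor. ∎

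**Proof of Lem. 7.** Apply (14) with $y=r^2$, and then Prop. 4 to $\min(W_t,r^2)$. W.h.p., the sum in the lemma is at most
$$C\sum_{t<T}\min(W_t,r^2)+Cr^2\iota .$$
By (11), $\min(W_t,r^2)\le Cr^2\min(1,\omega_t)$. Conclude with Prop. 3(i) and (11). ∎

**Proof of Lem. 8.** Call $t<T$ *exceptional* if $\|x_t\|\le X$ and $s_t>1$, or if $\|\Delta_t^\top z_t\|>1$.

By Lem. 5 and 7, the number of steps of the first kind is at most
$$\sum_{t:\|x_t\|\le X}s_t^4\le CX^4\iota .$$
By (7) and (11), inequality (19) holds with $\gamma=C\iota$ in both cases. A block that contains a step of the second kind therefore increases $\log\det V$ by at least $c/\iota^2$. So there are at most $C\iota^3$ such steps. In total, at most $CX^4\iota$ steps are exceptional.

Fix a constant integer $h$ with $\kappa\rho^h\le1/2$. Suppose that $\|x_t\|\le X$, that $t$ is not exceptional, and that $t+h\le T$. Step $t$ is fresh, so the sample used at $t+j$ was drawn at some time $t'\ge t$. By (11), $U_t\preceq CU_{t'}$, and hence $\|\Delta_{t+j}\|_{U_t}\le C\sqrt\iota$. Writing $K_k=K(\widetilde\theta_k)$, Lem. 1 gives
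$$\|(K_{t+j}-K_*)L_*^jx_t\|\le C\sqrt\iota\,s_t\le C\sqrt\iota\qquad(0\le j<h).$$
The deviation $y_j=x_{t+j}-L_*^jx_t$ satisfies $y_0=0$ and
$$y_{j+1}=(A_*+B_*K_{t+j})y_j+B_*(K_{t+j}-K_*)L_*^jx_t+\epsilon_{t+j+1}.$$
Thus $\|y_h\|\le C\sqrt\iota$. Since $X\ge\iota$ and $\iota$ is large,
$$\|x_{t+h}\|\le\|x_t\|/2+C\sqrt\iota\le X. \tag{21}$$

Let $\ell=\lceil C\iota\rceil$ with $C$ large. Take $2\ell\le t<T$ such that $[t-2\ell,t)$ contains no exceptional step. We claim that the first half of this window contains a state of norm at most $X$.

In case (b) this is Lem. 6. In case (a), suppose not. After the first $n$ steps of that half, only the first step of each block is fresh. Then (20) brings the norm down to $\varrho^{(\ell-n)/\tau-2}M+C\sqrt\iota\le X$, a contradiction.

From that state, iterate (21) until fewer than $h$ steps remain before $t$. There are at least $\lfloor\ell/h\rfloor$ iterations and $\log X\le C\iota$, so $\|x_t\|\le C\sqrt\iota=:r$.

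Therefore $\|x_t\|>r$ is possible only if $t<2\ell$, or if $t$ falls within $2\ell$ steps after an exceptional step. There are at most $CX^4\iota^2$ such times. ∎

## E Proof of Thm. 2

**The systems.** Write $x=(a,b)\in\mathbb R^3\times\mathbb R^3$. For $i\in\{1,2,3\}$, let $A_*(a,b)=(0,a)$ and $B_*=(0,e_i)$. Equations (2) are solved by
$$P_*=\operatorname{diag}(2I-e_ie_i^\top/2,\ I),\qquad K_*=(-e_i^\top/2,\ 0).$$
Since $\operatorname{Tr}P_*=8.5$ and $\|\theta_*\|=2$, all three systems lie in $\mathcal S$.

**The noise.** Let $t_0$ be the start of the current episode, and let $(k_1^\top,k_2^\top)$ be its gain. Whenever $x_t=0$ and $t+2<t_0+\tau$, choose a unit vector $a\in\mathbb R^3$ orthogonal to $k_1$ and $k_2$. Then launch the *pulse* $\epsilon_{t+1}=\pm\alpha(a,0)$, with a fair independent sign and an amplitude $\alpha\in(0,2]$ specified below. At all other times the noise is zero. This noise satisfies Asm. 1 with $\sigma=2$.

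If the gain stays fixed through step $t+2$, then
$$x_{t+1}=\pm\alpha(a,0),\qquad x_{t+2}=\pm\alpha(0,a),\qquad x_{t+3}=0,\qquad u_{t+1}=u_{t+2}=0 .$$
We choose $\alpha$ so that the gain does stay fixed. Let $\Theta=2\det V_{t_0}$. We maintain the invariant that $\det V_t<\Theta$ whenever $x_t=0$.

Along the trajectory above, $V_{t+1}=V_t$. The values $g_2(\alpha)=\det V_{t+2}$ and $g_3(\alpha)=\det V_{t+3}$ do not depend on the sign. They are continuous and strictly increasing in $\alpha$, they equal $\det V_t$ at zero, and $g_2<g_3$ for $\alpha>0$.

- If $g_3(1)<\Theta$, take $\alpha=1$.
- Otherwise $g_3(\alpha_0)=\Theta$ for some $\alpha_0\in(0,1]$. Take $\alpha$ slightly larger than $\alpha_0$, so that $g_2(\alpha)<\Theta<g_3(\alpha)$. A new episode then starts exactly at $t+3$.

In both cases the gain stays fixed through $t+2$ and the invariant is preserved. Hence $u_t=0$ at all times, and the law of the trajectory does not depend on $i$.

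**The regret.** Since $\tau\ge3$, a pulse is launched at time zero, and successive launches are at most five steps apart. So at least $(T-2)/5$ pulses are completed within the horizon. At most $\log_2\det V_T\le7\log_2(1+4T)$ of them are of the second type.

A completed pulse costs the learner $2\alpha^2$, and costs the optimal controller $\alpha^2(2-(e_i^\top a)^2/2)$. An unfinished pulse contributes at least $-1$ to the regret. Thus, in system $i$,
$$R^\circ(T)\ge\frac12\sum_{\text{completed pulses}}\alpha^2(e_i^\top a)^2-1 .$$
On every trajectory, the average of the right-hand side over $i$ is at least
$$\frac16\Big(\frac{T-2}5-7\log_2(1+4T)\Big)-1\ \ge\ \frac T{30}-2\log_2(1+4T).$$
So on every trajectory some $i$ attains this bound. The law of the trajectory is the same for all three systems, so one fixed $i$ attains it with probability at least $1/3$. ∎
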